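# Causal Inference (C-inf) — exact recovery probabilities and phase transitions in the *staggered* scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capponi and Stojnic located the phase transition (PT) of nuclear norm minimization for a square matrix with independent Haar singular vectors and a square missing block. We determine the PT for rectangular panels under *every staggered adoption pattern*, and show that it is the same for all i.i.d. factor models with finite fourth moment. We also find the recovery probability *exactly in finite dimensions*. For complex matrices it is a proportion of boxed plane partitions. For real matrices, under a parity condition, it is a weighted proportion. The PT curve is an arc of the arctic ellipse of these partitions. For real matrices with a single critical corner, we show that the critical window has width of order $n^{1/3}$ in the rank and a Tracy–Widom profile.

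**Index Terms: Causal inference; Matrix completion; Staggered adoption; Phase transitions; Plane partitions.**

## 1 Introduction

**Causal inference (C-inf)** compares the outcome of a treated unit with the outcome it would have had without treatment. The second outcome, the counterfactual, is never observed. Unconfoundedness, synthetic control and **matrix completion (MC)** are the usual ways of supplying it. We study the MC approach of Athey et al. [4], in which the untreated outcomes of $N$ units over $T$ periods form a matrix of rank $k$ and treatment hides some entries.

Capponi and Stojnic found the PT of nuclear norm minimization for a square matrix with a square hidden block. They treated the worst case in [2], independent singular vectors in [1], and approximately low rank matrices in [3]. For staggered adoption, where units enter treatment at different dates, there are error bounds and inference results [4, 5, 6]. We know of no earlier exact PT for such patterns. We also know of no exact recovery probability or critical window, even for a block.

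We strengthen the main theorem of [1] in three ways.

1. **All patterns and aspect ratios** (Theorem 4(a)). The PT is given by the requirement that every hidden $a\times b$ rectangle satisfy
$$\sqrt{k(N+T-k)}<\sqrt{(N-a)(T-b)}-\sqrt{ab}.$$
This also holds for non-Gaussian factors, which have no rotational invariance.
2. **Finite dimensions** (Theorem 3). We give an exact combinatorial formula for the recovery probability.
3. **The critical window** (Theorem 4(b),(c)). In the setting of [1], the recovery probability at the critical rank tends to $F_1(0)\approx0.83$, where $F_1$ is the GOE Tracy–Widom distribution function.

Several ideas come from earlier work. Dual certificates are standard in MC [7]. The existence of ours is a finite-dimensional case of interpolation in nest algebras [8, 9]. The reduction of one block to a matrix product is from [1, 2], and the function $z$ below is the free probability prediction [10] for that product. Theorem 3 has predecessors in the comparison of two scalar beta variables [11], in finite zonal series for extreme eigenvalues [12], and in dualities between continuous and discrete ensembles [13]. The arctic ellipse is due to Cohn, Larsen and Propp [14]. Tracy–Widom limits for free sums are studied in [15]; we work instead with sample covariance matrices.

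## 2 Causal inference mathematical setup

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Let $X_{sol}\in\mathbb F^{N\times T}$ have rank $1\le k<\min(N,T)$ and compact singular value decomposition $U\Theta V^*$.

Unit $a$ is treated during the last $\lambda_a$ periods. We number the periods backwards and sort the units so that $\lambda_1\ge\lambda_2\ge\cdots$. The hidden entries then form the Young diagram
$$\lambda=\{(a,b):1\le b\le\lambda_a\}.$$
Its column lengths are denoted by $\lambda'_b$. Its *corners* are its maximal cells in the coordinatewise order. A block has one corner.

Let the mask $M$ be zero on $\lambda$ and one elsewhere. Write $\ell_0^*$ for rank and $\ell_1^*$ for nuclear norm, and consider
$$\min_X\ \ell_j^*(X)\quad\text{subject to}\quad M\circ X=M\circ X_{sol},\qquad j=0,1. \tag{1}$$
The **$\ell_0^*-\ell_1^*$ equivalence** is the event $\mathcal R_\lambda$ that $X_{sol}$ is the unique solution of both problems. We use two statistical models.

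- **Haar model** (the asymmetric scenario of [1]). The frames $U,V$ are independent and Haar distributed. The positive singular values are arbitrary.
- **Factor model.** Here $X_{sol}=\Xi_1\Xi_2^*$ with independent $\Xi_1\in\mathbb R^{N\times k}$ and $\Xi_2\in\mathbb R^{T\times k}$. Each has i.i.d. entries from a fixed law with mean zero, variance one and finite fourth moment.

The **linear regime** means that $n=N\to\infty$ and that $k$, $N-k$ and $T-k$ are all of order $n$, written $\asymp n$.

## 3 $\ell_0^*-\ell_1^*$ equivalence

We first recall the result to be improved.

**Theorem 1** ([1]; **$\ell_1^*$ phase transition, square block**). *In the real Haar model let $N=T=n$, and let $\lambda$ be an $(n-l)\times(n-l)$ block. Suppose $l/n\to\eta>1/2$ and $k/n\to\beta$. The PT is at $\beta_{ac}=1-2\sqrt{\eta-\eta^2}$, with recovery below it and not above it.*

The statement in [1] also includes $\beta=\beta_{ac}$ in the recovery region. Corollary 2 corrects that boundary case.

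Let $u_i^*$ and $v_j^*$ be the rows of $U$ and $V$, and set
$$A_a=\sum_{i\le a}u_iu_i^*,\qquad B_b=\sum_{j\le b}v_jv_j^*.$$

**Theorem 2** (**$\ell_0^*-\ell_1^*$ equivalence condition, staggered mask**). *If $\|A_a+B_b\|<1$ for all $(a,b)\in\lambda$, then $\mathcal R_\lambda$ holds. If $\|A_a+B_b\|>1$ for some $(a,b)\in\lambda$, then $X_{sol}$ does not minimize $\ell_1^*$ in (1).*

*Proof.* See Appendix A. ∎

Since $A_a$ and $B_b$ increase with their indices, only the corners need to be checked.

In the Haar model, ties can be ignored. If $a>N-k$, then $A_a$ has a unit eigenvector $x$ with eigenvalue one. Almost surely $x^*B_bx>0$, so recovery fails. The case $b>T-k$ is symmetric. Otherwise $\det(I-A_a-B_b)$ is a real analytic function on the connected manifold of pairs $(U,V)$. It equals one when both frames are supported on their last $k$ rows, so it is almost surely nonzero. Hence, up to a null set,
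$$\mathcal R_\lambda=\{I-A_{\lambda'_b}-B_b\succ0\ \text{ for all } b\le\lambda_1\}. \tag{2}$$

## 4 Analysis of the $\ell_0^*-\ell_1^*$ equivalence – typical staggered scenario

### 4.1 Finite dimensions

We interpret (2) as the event that a matrix random walk, conditioned to end at zero, stays positive definite. Jack polynomials let us compute the law of this walk.

#### 4.1.1 Jack polynomials – preliminaries

Put $\theta=1/2$ for $\mathbb F=\mathbb R$ and $\theta=1$ for $\mathbb F=\mathbb C$, and let $p=\theta(k-1)+1$. Let $\Omega$ be the cone of positive definite $k\times k$ matrices.

Partitions $\mu,\nu$ have at most $k$ parts. We write $\nu\nearrow\mu$ if $\mu_1\ge\nu_1\ge\mu_2\ge\nu_2\ge\cdots$. Let $P_\nu(Z)$ be the monic Jack polynomial, with parameter $1/\theta$, in the eigenvalues of $Z$. It is a zonal polynomial for $\theta=1/2$ and a Schur polynomial for $\theta=1$.

We use two classical facts. The first is the Pieri rule [16, VI.(6.24) and VI.10]:
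$$\det(I-Z)^{-\theta}P_\nu(Z)=\sum_{\mu:\,\nu\nearrow\mu}\varphi_{\mu/\nu}P_\mu(Z). \tag{3}$$
Here $\varphi_{\mu/\nu}=\prod_s e_\mu(s)/e_\nu(s)$, taken over the boxes of $\mu$ in columns that meet $\mu/\nu$, with
$$e_\mu(s)=\frac{\mathrm{arm}_\mu(s)+\theta\,\mathrm{leg}_\mu(s)+\theta}{\mathrm{arm}_\mu(s)+\theta\,\mathrm{leg}_\mu(s)+1}$$
and $e_\nu(s)=1$ for $s\notin\nu$. These weights are positive and rational. They equal one when $\theta=1$.

For an integer $m\ge\nu_1$ define
$$h_{m,\nu}(Y)=\frac{(\det Y)^mP_\nu(Y^{-1})}{\prod_{j=1}^k\Gamma(m-\nu_j+1+\theta(j-1))}.$$
This is a homogeneous polynomial of degree $mk-|\nu|$. The second fact [17] is that, for a fixed normalization of Lebesgue measure,
$$\int_\Omega e^{-\operatorname{tr}ZY}h_{m,\nu}(Y)\,dY=(\det Z)^{-m-p}P_\nu(Z),\qquad Z\succ0. \tag{4}$$

#### 4.1.2 A random walk in the positive cone

Let $g,g_1,g_2,\ldots\in\mathbb F^k$ be independent with density proportional to $e^{-\|g\|^2}$. Then
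$$\mathbb E\,e^{-\operatorname{tr}Zgg^*}=\det(I+Z)^{-\theta}. \tag{5}$$
Set $f_{m,\nu}(Y)=e^{-\operatorname{tr}Y}h_{m,\nu}(Y)\mathbf 1_\Omega(Y)$.

**Lemma 1.** *Let $m\ge\nu_1$ be an integer.*

*(i) If $\theta s$ is an integer, the convolution of $f_{m,\nu}$ with the law of $\sum_{i\le s}g_ig_i^*$ is $f_{m+\theta s,\nu}$.*

*(ii) For $Y\in\Omega$,*
$$\mathbb E f_{m,\nu}(Y+gg^*)=\sum_{\mu:\ \nu\nearrow\mu,\ \mu_1\le m}2^{-\theta k+|\nu|-|\mu|}\varphi_{\mu/\nu}f_{m,\mu}(Y).$$

*Proof.* Part (i) follows from (4) and (5) by comparing Laplace transforms.

For (ii), define $P(\partial)$ by $P(\partial)e^{\operatorname{tr}ZY}=P(Z)e^{\operatorname{tr}ZY}$. For large $m$, the function $(\det Y)^m\mathbf 1_\Omega$ has $|\mu|$ continuous derivatives. Integration by parts and (4) then give $P_\mu(\partial)h_{m,\emptyset}=h_{m,\mu}$. Written out, this is the known Cayley-type identity (see [18, Ch. VII])
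$$(\det Y)^{-m}P_\mu(\partial)(\det Y)^m=P_\mu(Y^{-1})\prod_{j=1}^k\prod_{i=0}^{\mu_j-1}(m+\theta(j-1)-i).$$
Both sides are polynomials in $m$, so the identity holds for every integer $m\ge0$. The product vanishes when $\mu_1>m$. Therefore
$$P_\mu(\partial)h_{m,\emptyset}=\begin{cases}h_{m,\mu},&\mu_1\le m,\\0,&\mu_1>m.\end{cases} \tag{6}$$
Taylor's formula for polynomials and (5) give
$$\mathbb E f_{m,\nu}(Y+gg^*)=e^{-\operatorname{tr}Y}\det(2I-\partial)^{-\theta}P_\nu(\partial)h_{m,\emptyset}(Y),$$
where only finitely many terms of the operator series contribute. Apply (3) with $Z=\partial/2$, and then (6). ∎

#### 4.1.3 The exact recovery probability

Put $m=\theta(N-k+1)-1$ and $m_b=m-\theta\lambda'_b$. When these are integers, define
$$\mathcal Z(\lambda)=\sum\ \prod_{b=1}^T\varphi_{\mu^b/\mu^{b-1}}.$$
The sum is over all chains $\emptyset=\mu^0\nearrow\mu^1\nearrow\cdots\nearrow\mu^T=(m,\ldots,m)$, the last partition having $k$ entries, such that $\mu^b_1\le m_b$ for every $b\ge1$.

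**Theorem 3** (**exact recovery probability, staggered mask**). *Consider the Haar model with $\lambda$ inside the $(N-k)\times(T-k)$ rectangle. If $\mathbb F=\mathbb R$, assume that $N-k$ is odd and every $\lambda'_b$ is even. Then*
$$\boxed{\ \mathbb P(\mathcal R_\lambda)=\mathcal Z(\lambda)/\mathcal Z(\emptyset).\ }$$

*Proof.* The assumptions make $m_1\le\cdots\le m_T=m$ nonnegative integers. Take independent copies $g_1,\ldots,g_N,\tilde g_1,\ldots,\tilde g_T$ of $g$, and set
$$H_b=\sum_{i>\lambda'_b}g_ig_i^*-\sum_{j\le b}\tilde g_j\tilde g_j^*.$$
Define the events
$$\mathcal E=\{H_b\succ0\text{ for all }1\le b\le T\},\qquad \mathcal B_\varepsilon=\{0\prec H_T\prec\varepsilon I\}.$$
We compute $\lim_{\varepsilon\downarrow0}\mathbb P(\mathcal E\mid\mathcal B_\varepsilon)$ in two ways.

*First computation.* By (4) and (5), the matrix $\sum_{i>\lambda'_1}g_ig_i^*$ has density $f_{m_1,\emptyset}$. Lemma 1(ii) describes subtracting one term and restricting to $\Omega$. Lemma 1(i) describes adding the next $\lambda'_b-\lambda'_{b+1}$ terms. By induction, the measure $\mathbb P(\mathcal E,\,H_T\in dY)$ has density
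$$\sum 2^{-\theta kT-|\mu^T|}\Big(\prod_{b}\varphi_{\mu^b/\mu^{b-1}}\Big)f_{m,\mu^T}(Y).$$
This finite sum is over the chains with $\mu_1^b\le m_b$ and a free endpoint.

As $Y\to0$ in $\Omega$, the function $f_{m,\mu}$ tends to zero by homogeneity, unless $\mu=(m,\ldots,m)$. In that case it has a positive limit. So the density tends to $C\mathcal Z(\lambda)$, where $C>0$ does not depend on $\lambda$.

The matrix $H_T$ does not depend on $\lambda$, and for $\lambda=\emptyset$ the event $\mathcal E$ is just $\{H_T\succ0\}$. The limit is therefore $\mathcal Z(\lambda)/\mathcal Z(\emptyset)$.

*Second computation.* Write the matrices with rows $g_i^*$ and $\tilde g_j^*$ in polar form as $US^{1/2}$ and $V\tilde S^{1/2}$. Then $U,V,S,\tilde S$ are independent, $U$ and $V$ are Haar, and
$$H_b=S^{1/2}(I-A_{\lambda'_b})S^{1/2}-\tilde S^{1/2}B_b\tilde S^{1/2},\qquad H_T=S-\tilde S.$$
On $\mathcal B_\varepsilon$ the conditions with $b>\lambda_1$ hold automatically, because then $H_b\succeq H_T$.

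Conditioning on $\mathcal B_\varepsilon$ affects only $(S,\tilde S)$. It weights the law of $\tilde S$ by the average of $f_{m,\emptyset}(\tilde S+Y)$ over $0\prec Y\prec\varepsilon I$. The function $f_{m,\emptyset}$ is bounded, positive and continuous on $\Omega$. By dominated convergence, $(S,\tilde S)$ converges in conditional law to $(S_0,S_0)$ for a random $S_0\succ0$.

Hence the $H_b$ with $b\le\lambda_1$ converge jointly in law to $S_0^{1/2}(I-A_{\lambda'_b}-B_b)S_0^{1/2}$. These matrices are almost surely nonsingular. By (2), the limit is $\mathbb P(\mathcal R_\lambda)$. ∎

Some restriction is needed for a rational formula over $\mathbb R$. For $N=T=3$, $k=1$ and one hidden entry, $u_1$ and $v_1$ are uniform on $[-1,1]$, so the probability is $\pi/4$.

**Corollary 1** (**plane partition representation**). *For $\mathbb F=\mathbb C$ and $\lambda$ as in Theorem 3, $\mathbb P(\mathcal R_\lambda)$ is the probability that a uniformly random plane partition in the $(N-k)\times(T-k)\times k$ box has full height $k$ over every cell of $\lambda$.*

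*Proof.* Here $m=N-k$ and all weights equal one. Interlacing forces $\mu^b_r=0$ for $b<r$ and $\mu^b_r=m$ for $b\ge T-k+r$. The remaining entries give an array
$$m-\mu_r^{b+r-1}\in\{0,\ldots,m\},\qquad 1\le r\le k,\quad 1\le b\le T-k.$$
Interlacing says exactly that this array is nonincreasing in $b$ and nondecreasing in $r$. Its rows are thus the column lengths of $k$ nested Young diagrams, which are the layers of a boxed plane partition. The constraints $\mu^b_1\le m-\lambda'_b$ say that the smallest layer contains $\lambda$. ∎

### 4.2 Linear regime – spectral preliminaries

From now on $\mathbb F=\mathbb R$, and no parity condition is imposed. A bar denotes division by $n$, as in $\bar k=k/n$. Passing to subsequences, we assume that all dimension ratios converge. The letters $c,C$ denote positive constants. "With overwhelming probability" (w.o.p.) means that the failure probability is smaller than every power of $1/n$.

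#### 4.2.1 One corner as a matrix product

Fix a cell $(a,b)$ for which
$$r_1=N-k-a\asymp n,\qquad r_2=T-k-b\asymp n.$$
Following [1], put
$$Q_U=A_a(I-A_a)^{-1},\qquad Q_V=B_b(I-B_b)^{-1},\qquad \Lambda=\|Q_U^{1/2}Q_V^{1/2}\|^2.$$
Let $U_a$ and $V_b$ consist of the first $a$ rows of $U$ and the first $b$ rows of $V$. Stack them into a matrix $R$. Then $R^*R=A_a+B_b$, and $I-RR^*$ is congruent to $\begin{pmatrix}I&-J\\-J^*&I\end{pmatrix}$, where
$$J=(I-U_aU_a^*)^{-1/2}U_aV_b^*(I-V_bV_b^*)^{-1/2}.$$
Since $\|J\|^2=\Lambda$, we get
$$\operatorname{sign}(\Lambda-1)=\operatorname{sign}(\|A_a+B_b\|-1). \tag{7}$$

In the Haar model, realize $U$ as the polar factor of a standard Gaussian matrix. Let $G_1$ be the first $a$ rows of that matrix and $W_1$ the Gram matrix of the other $N-a$ rows. Then $Q_U$ has the same eigenvalues as $W_1^{-1/2}G_1^*G_1W_1^{-1/2}$. Both matrices are orthogonally invariant, so they have the same law. Treating $V$ likewise gives
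$$\Lambda\overset{d}{=}\|G_1W_1^{-1/2}W_2^{-1/2}G_2^*\|^2, \tag{8}$$
with four independent factors.

#### 4.2.2 Sample covariance matrices

Let $\Sigma\succeq0$ be a deterministic $k\times k$ matrix with $\|\Sigma\|\le C$. Let $G$ be an $s\times k$ standard Gaussian matrix with $s\asymp n$. Set
$$S=\mathsf W_s\Sigma=\tfrac1n\Sigma^{1/2}G^*G\Sigma^{1/2},\qquad \omega_\Sigma(\zeta)=\tfrac1n\operatorname{tr}\Sigma(\zeta-\Sigma)^{-1},$$
$$\Phi(\zeta)=\zeta(\bar s+\omega_\Sigma(\zeta)),\qquad \Phi'(\zeta)=\bar s-\tfrac1n\operatorname{tr}\Sigma^2(\zeta-\Sigma)^{-2}. \tag{9}$$
Let $\varrho$ be the Marchenko–Pastur approximation to the eigenvalue counting measure of $S$, divided by $n$. Put $\omega_\varrho(x)=\int t(x-t)^{-1}d\varrho(t)$ and $\mathcal S=\operatorname{supp}\varrho\cup\{0\}$.

We use the following known results, rescaled and written in the variable $\zeta$, which is minus the reciprocal of the companion Stieltjes transform. The numbers $\delta,\varepsilon>0$ are arbitrary and fixed.

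**(F1)** [19] Suppose $\zeta>0$ is not an eigenvalue of $\Sigma$, and $\Phi(\zeta),\Phi'(\zeta)>0$. Then $\Phi(\zeta)\notin\mathcal S$ and $\omega_\varrho(\Phi(\zeta))=\omega_\Sigma(\zeta)$.

**(F2)** [20, §2] W.o.p. all eigenvalues of $S$ lie within $\delta$ of $\mathcal S$.

**(F3)** [21, Theorem 3.16] Suppose $\Sigma\succeq cI$. Then w.o.p. $|\omega_S(x)-\omega_\varrho(x)|\le n^{\varepsilon-1}/\operatorname{Im}x$, uniformly over bounded $x$ with $\operatorname{Im}x\ge n^{\varepsilon-1}$ and $\operatorname{dist}(\operatorname{Re}x,\mathcal S)\ge\delta$.

**(F4)** [20, §2] Suppose $\Phi'(\zeta_*)=0$ with $\|\Sigma\|+c\le\zeta_*\le C$. Then $\|S\|\le\Phi(\zeta_*)+n^{\varepsilon-2/3}$ w.o.p. Moreover, uniformly over such $\Sigma$,
$$\mathbb P\big(\|S\|\le\Phi(\zeta_*)+t\tau\big)\to F_1(t),\qquad \tau^3=\frac{\Phi''(\zeta_*)\zeta_*^4}{2n^2}.$$

The hypothesis of (F4) implies the edge regularity required in [20], because it gives $\Phi''(\zeta_*)\ge2\bar s/\zeta_*$.

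We also need (F3) on the real axis. Take a disc with real centre $x_0$ and fixed radius $r$, at distance at least $2\delta$ from $\mathcal S$. On its boundary, $|(x-x_0)^2-r^2|=2r|\operatorname{Im}x|$. By (F2) and (F3), the analytic function $((x-x_0)^2-r^2)(\omega_S-\omega_\varrho)$ is $O(n^{\varepsilon-1})$ there. The maximum principle gives, w.o.p.,
$$\omega_S-\omega_\varrho=O(n^{-3/4})\quad\text{on }|x-x_0|\le r/2. \tag{10}$$

To iterate these facts we introduce a definition. Let $y$ be a deterministic real rational function and $v$ a real point, both convergent as $n\to\infty$. Assume that $y$ is analytic in a fixed neighbourhood of $v$, and that $y(v)\ge c$ and $y'(v)\le-c$. We say that $(y,v)$ *describes* a random matrix $\Sigma$ if, w.o.p.,
$$\omega_\Sigma(y(w))=w+O(n^{-3/4})\quad\text{for complex }|w-v|\le c,$$
and the spectrum of $\Sigma$ lies in $[0,y(v)-c]$ (the *upper case*) or in $[y(v)+c,C]$ (the *lower case*).

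**Lemma 2.** *Suppose $(y,v)$ describes $\Sigma$, and $\Sigma\succeq cI$ w.o.p. Let $\tilde y(w)=(\bar s+w)y(w)$, and assume $\tilde y(v)\ge c$ and $\tilde y'(v)\le-c$. In the lower case assume also $s\ge k+cn$. Then $(\tilde y,v)$ describes $S=\mathsf W_s\Sigma$, formed with an independent $G$, in the same case.*

*Proof.* Condition on $\Sigma$. Near $v$ we have
$$\Phi(y(w))=\tilde y(w)+O(n^{-3/4}). \tag{11}$$
By Cauchy's estimate we may differentiate this relation. Hence $\Phi'>0$ on a fixed interval around $y(v)$.

In the upper case, (9) shows that $\Phi'$ stays positive to the right of this interval. By (F1), $\mathcal S$ misses $[\tilde y(v)-c,\infty)$. In the lower case, $\Phi'$ stays positive down to zero and $\Phi(0)=0$, so $\mathcal S$ misses $(0,\tilde y(v)+c]$. In that case also $S\succeq cI$ w.o.p., by the Gaussian smallest singular value bound. Now (F2) gives the required location of the spectrum.

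The identity in (F1) extends analytically to a fixed complex disc around $y(v)$. The function $\omega_S$ has bounded derivative near $\tilde y(v)$. So (10) and (11) give, on a smaller disc,
$$\omega_S(\tilde y(w))=\omega_\varrho(\Phi(y(w)))+O(n^{-3/4})=w+O(n^{-3/4}).\qquad∎$$

### 4.3 Linear regime – the spectral edge

#### 4.3.1 Location and fluctuations

Assume $a,b,r_1,r_2\asymp n$, and define
$$z(w)=\frac{(w+a)(w+b)(w+k)}{w(r_1-w)(r_2-w)},\qquad 0<w<\min(r_1,r_2).$$
The function
$$\frac{wz'(w)}{z(w)}=-1+\frac w{w+k}+\frac w{r_1-w}+\frac w{r_2-w}+\frac w{w+b}+\frac w{w+a} \tag{12}$$
has positive derivative and runs from $-1$ to $\infty$. So $z$ has a unique minimizer $w_0$. It lies at distance $\asymp n$ from both endpoints, and $z''(w_0)\asymp n^{-2}$. Put $E=z(w_0)$.

**Lemma 3.** *In the Haar model, $\Lambda\le E+n^{\varepsilon-2/3}$ w.o.p. for every $\varepsilon>0$, and*
$$\mathbb P\Big(\Lambda\le E+t\,\big(E^2z''(w_0)/2\big)^{1/3}\Big)\to F_1(t).$$

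*Proof.* The law of the spectrum of $\mathsf W_s\Sigma$ depends only on the spectrum of $\Sigma$. So (8) gives
$$\Lambda\overset d=\big\|\mathsf W_a\mathsf W_b\big[(\mathsf W_{T-b}\mathsf W_{N-a}I)^{-1}\big]\big\|.$$
The identity matrix is described, in the lower case, by $y(w)=(w+\bar k)/w$ at $v=-\bar k-\bar w_0$. Since (12) vanishes at $w_0$,
$$\frac{y'(v)}{y(v)}=-\frac1{\bar r_1-\bar w_0}-\frac1{\bar r_2-\bar w_0}-\frac1{\bar b+\bar w_0}-\frac1{\bar a+\bar w_0}. \tag{13}$$

Apply $\mathsf W_{N-a}$ and then $\mathsf W_{T-b}$. These steps multiply $y(v)$ by $\bar r_1-\bar w_0>0$ and $\bar r_2-\bar w_0>0$, and cancel the first two terms of (13). Lemma 2 therefore applies both times.

Next invert. Since $\omega_{\Sigma^{-1}}(1/\zeta)=-\bar k-\omega_\Sigma(\zeta)$, the inverse is described, in the upper case, by
$$\frac{w+\bar k}{w(\bar r_1-w)(\bar r_2-w)}\quad\text{at }\bar w_0.$$
Its logarithmic derivative there consists of the last two terms of (13). So Lemma 2 applies once more, to $\mathsf W_b$. The resulting matrix is described by $y(w)=z(nw)/(\bar a+w)$ at $\bar w_0$.

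Condition on that matrix. For the final step $\mathsf W_a$ we have $\Phi(y(w))=z(nw)+O(n^{-3/4})$ near $\bar w_0$, and the same holds for the first two derivatives. Thus $\Phi$ has a critical point $\zeta_*=y(\bar w_0)+o(1)$ that satisfies the hypothesis of (F4), and $\Phi(\zeta_*)=E+O(n^{-3/4})$. Finally, $y'(\bar w_0)=-y(\bar w_0)^2/E$, so
$$\Phi''(\zeta_*)\zeta_*^4=(1+o(1))\,n^2E^2z''(w_0).$$
Both claims now follow from (F4). ∎

#### 4.3.2 Explicit characterization of the edge

For any cell, put $L=N+T-k$ and
$$\xi(a,b)=\sqrt{(N-a)(T-b)}-\sqrt{ab}-\sqrt{kL},\qquad w_*=\sqrt{abk/L}.$$
We also use
$$\begin{aligned}\Delta&=(N-a)(T-b)-(\sqrt{ab}+\sqrt{kL})^2\\&=(N-k)(T-k)-aT-bN-2Lw_*\\&=r_1r_2-ab-(a+b)k-2Lw_*.\end{aligned} \tag{14}$$
The first line shows that $\Delta$ is $\xi$ times a positive factor of order $n$. The second gives $Tr_1\ge k(N-k)+\Delta$ and $Nr_2\ge k(T-k)+\Delta$. So there is a constant $\delta_0>0$ such that
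$$\xi\ge-\delta_0n\quad\Longrightarrow\quad r_1,r_2\asymp n. \tag{15}$$
The width of the critical window will be
$$\sigma(a,b)=\frac{L^{1/3}\big[(w_*+a)(w_*+b)(w_*+k)\big]^{2/3}}{2w_*\sqrt{(N-a)(T-b)}}.$$

**Lemma 4.** *Let $a,b,r_1,r_2\asymp n$. Then $\sigma\asymp n^{1/3}$. The number $1-E$ has the sign of $\xi$, and $|1-E|\ge c|\xi|/n$. If $\xi=o(n)$, then*
$$\frac{1-E}{(E^2z''(w_0)/2)^{1/3}}=(1+o(1))\frac\xi\sigma.$$

*Proof.* The order of $\sigma$ is clear from its definition. The cubic terms in the numerator of $z-1$ cancel, and (14) gives
$$z(w)-1=\frac{L(w-w_*)^2-\Delta w}{w(r_1-w)(r_2-w)}. \tag{16}$$
If $\Delta<0$, this gives $E-1\ge|\Delta|/(r_1r_2)$. If $\Delta\ge0$ or $\Delta=o(n^2)$, the last line of (14) gives $w_*\le r_1r_2/(2L)\le\min(r_1,r_2)/2$. For $\Delta\ge0$ it follows that $1-E\ge1-z(w_*)\ge\Delta/(r_1r_2)$, and $E=1$ when $\Delta=0$.

Now let $\xi=o(n)$. By (16), $w_0=w_*+o(n)$ and
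$$\frac{\Delta}{(r_1-w_*)(r_2-w_*)}\le1-E\le\frac{\Delta}{(r_1-w_0)(r_2-w_0)}.$$
Put $D=(w_*+a)(w_*+b)(w_*+k)$. Since $z(w_*)\to1$, we have $D\sim w_*(r_1-w_*)(r_2-w_*)$. Hence
$$1-E=(1+o(1))\frac{\Delta w_*}{D},\qquad \frac{z''(w_0)}2\sim\frac LD.$$
It remains to substitute $\Delta=(2+o(1))\,\xi\sqrt{(N-a)(T-b)}$. ∎

#### 4.3.3 The factor model

**Lemma 5.** *Let $a,b\ge1$ and $r_1,r_2\asymp n$. If $\Lambda$ converges in probability to a constant in the Haar model, it has the same limit in the factor model.*

*Proof.* See Appendix B. ∎

### 4.4 $\ell_0^*-\ell_1^*$ equivalence via the spectral limit – staggered scenario

Put $\xi_\lambda=\min_{(a,b)\in\lambda}\xi(a,b)$. Since $\xi$ decreases in both arguments, the minimum is attained at a corner.

**Theorem 4** (**$\ell_1^*$ phase transition – C-inf, typical staggered scenario**). *Consider real matrices in the linear regime, with any sequence of nonempty staggered patterns $\lambda$. The PT is characterized by*
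$$\boxed{\ \xi_\lambda=\min_{(a,b)\in\lambda}\Big(\sqrt{(N-a)(T-b)}-\sqrt{ab}\Big)-\sqrt{k(N+T-k)}=0.\ }$$
*More precisely, fix $\delta>0$ and $0<\varepsilon<2/3$.*

*(a) In both the Haar model and the factor model, $\mathbb P(\mathcal R_\lambda)\to1$ if $\xi_\lambda\ge\delta n$, and $\mathbb P(\mathcal R_\lambda)\to0$ if $\xi_\lambda\le-\delta n$.*

*(b) In the Haar model, suppose every cell of $\lambda$ with $\min(a,b)<\delta n$ has $\xi(a,b)\ge\delta n$. Then $\mathbb P(\mathcal R_\lambda)\to1$ if $\xi_\lambda\ge n^{1/3+\varepsilon}$, and $\mathbb P(\mathcal R_\lambda)\to0$ if $\xi_\lambda\le-n^{1/3+\varepsilon}$.*

*(c) In the Haar model, suppose one corner $(a,b)$ has $a,b\ge\delta n$ and $\xi(a,b)=o(n)$, and every other corner has $\xi\ge\delta n$. Then*
$$\boxed{\ \mathbb P(\mathcal R_\lambda)=F_1\big(\xi(a,b)/\sigma(a,b)\big)+o(1).\ }$$

*Proof.* We use Theorem 2, (7) and (15) throughout. Let $\xi_\infty(x,y)$ be the continuous limit of $\xi(xn,yn)/n$. Note that $\xi_\infty(0,0)>0$.

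*(a), recovery.* The compact set $\{\xi_\infty\ge\delta/2\}$ is covered by finitely many rectangles $[0,x_j)\times[0,y_j)$ with $x_j,y_j>0$ and $\xi_\infty(x_j,y_j)>0$. For large $n$, the corresponding blocks cover $\lambda$. By Lemmas 3–5, the $\Lambda$ of each block converges in probability to a number below one. Monotonicity of $A_a+B_b$ gives the claim.

*(a), failure.* Along a subsequence there are cells of $\lambda$ with $(a,b)/n\to(x,y)$ and $\xi_\infty(x,y)<0$. Moving them towards the origin keeps them in $\lambda$, so we may assume $-\delta_0<\xi_\infty(x,y)<0$. If $xy>0$, Lemmas 3 and 4 show that $\Lambda$ has a limit above one in the Haar model.

If $x=0$, then $y>0$, and we replace $a$ by $1$. Rotational invariance, applied to the factors of (8) one at a time, gives
$$\Lambda\overset d=\frac{\chi^2_k\,\chi^2_b}{\chi^2_{r_1+1}\,\chi^2_{r_2+1}}$$
with independent chi-square variables. So $\Lambda$ converges to $\lim kb/(r_1r_2)$. This exceeds one, because $kb-r_1r_2=-\Delta+o(n^2)$ by (14). The case $y=0$ is symmetric. Lemma 5 transfers all these limits to the factor model.

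*(c).* By (a), the conditions at all other corners hold with probability tending to one. At the remaining corner, Lemmas 3 and 4 give $\mathbb P(\Lambda<1)=F_1(\xi/\sigma)+o(1)$. Here we use that convergence to a continuous distribution function is uniform.

*(b), recovery.* The cells with $\xi\ge\delta n$ form a diagram to which (a) applies. Every other cell has $a,b,r_1,r_2\asymp n$, and $E\le1-cn^{\varepsilon-2/3}$ by Lemma 4. Lemma 3 with $\varepsilon/2$ gives $\Lambda<1$ w.o.p. This holds along every sequence of such cells, hence uniformly. Take a union bound over at most $NT$ cells.

*(b), failure.* Choose a minimal cell $(a,b)\in\lambda$ with $\xi\le-n^{1/3+\varepsilon}$. It has $a,b\ge\delta n$, and (15) applies at $(a-1,b)$. So $\xi$ changes by $O(1)$ between these two cells, and $\xi(a,b)=-n^{1/3+\varepsilon}+O(1)$. Apply (c) to the $a\times b$ block. ∎

By (14), the curve $\xi=0$ lies on the conic
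$$\big((N-k)(T-k)-aT-bN\big)^2=4abkL.$$
Substitution shows that this conic is tangent to the six lines $a=0$, $a=N$, $b=0$, $b=T$, $a-b=N-k$ and $b-a=T-k$. These lines bound the hexagonal projection of the box in Corollary 1. The conic is therefore the inscribed ellipse, which is the arctic ellipse of [14].

**Corollary 2** (**critical window, square block**). *In the setting of Theorem 1, with $1/2<\eta<1$, let*
$$k=n-2\sqrt{l(n-l)}-t\,\frac{(\eta-1/2)^{2/3}}{(\eta-\eta^2)^{1/6}}\,n^{1/3}+o(n^{1/3}).$$
*Then $\mathbb P(\mathcal R_\lambda)\to F_1(t)$.*

*Proof.* Here $\xi=2l-n-\sqrt{k(2n-k)}$, which vanishes at $k=n-2\sqrt{l(n-l)}$. At that point
$$\frac{\partial\xi}{\partial k}=-\frac{2\sqrt{l(n-l)}}{2l-n},\qquad \sigma^3=\frac{2l(n-l)}{2l-n}.$$
Apply Theorem 4(c). ∎

Thus every limiting probability in $(0,1)$ occurs at $\beta=\beta_{ac}$.

As a staggered example, take $N=T=n$ and the linear rollout $\lambda=\{(a,b):a+b\le2(n-l)\}$. On its boundary $(n-a)(n-b)=n(2l-n)+ab$, so $\xi$ is smallest where $ab$ is largest, at $a=b=n-l$. This pattern hides asymptotically twice as many entries as the block of Theorem 1, yet has the same threshold $\beta_{ac}$.

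## 5 Conclusion

Under staggered adoption, nuclear norm recovery is decided at the corners of the hidden region. This gives an explicit PT for every pattern and aspect ratio, valid for Haar singular vectors and for i.i.d. factors. In the Haar model it also gives an exact finite-dimensional law and a Tracy–Widom critical window. The threshold of [1] is the point where the arctic ellipse of a square panel meets the diagonal.

We have not determined the exact real law for the remaining parities, the limiting profile when several corners are critical, or the critical window for non-Gaussian factors.

## Appendix A. Proof of Theorem 2

**Necessity.** Suppose $X_{sol}$ minimizes $\ell_1^*$. Then some subgradient $Y$ of the nuclear norm at $X_{sol}$ vanishes on $\lambda$. It satisfies $\|Y\|\le1$ and $YV=U$. For $(a,b)\in\lambda$, the first $a$ coordinates of $Ux=YVx$ are the image of the last $T-b$ coordinates of $Vx$ under a contraction. Hence $x^*A_ax\le x^*(I-B_b)x$ for all $x$, that is, $\|A_a+B_b\|\le1$.

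**Sufficiency.** Let $q=\lambda'_1$. We construct $y_1,\ldots,y_q\in\mathbb F^T$ such that $y_i$ vanishes in its first $\lambda_i$ coordinates, and
$$V^*y_i=u_i,\qquad D_i=I-\sum_{j\le i}y_jy_j^*\succ0.$$
Start with $D_0=I$, and suppose the vectors with $j<i$ are given. Let $\tilde V$ be $V$ with its first $\lambda_i$ rows replaced by zero. Since $\lambda_j\ge\lambda_i$, we have $\tilde V^*y_j=u_j$. Therefore
$$H=\tilde V^*D_{i-1}\tilde V=I-B_{\lambda_i}-A_{i-1}\succ u_iu_i^*.$$
Set $y_i=D_{i-1}\tilde VH^{-1}u_i$. This is a combination of the columns of $\tilde V$ and the earlier $y_j$, so it has the required zeros. Thus $V^*y_i=\tilde V^*y_i=u_i$. Also $y_i^*D_{i-1}^{-1}y_i=u_i^*H^{-1}u_i<1$, so $D_i\succ0$.

Now put $D=D_q$, let $\hat U$ be the last $N-q$ rows of $U$, and set
$$H=V^*DV=I-A_q=\hat U^*\hat U.$$
Let $Y$ have rows $y_1^*,\ldots,y_q^*$, followed by the block $\hat UH^{-1}V^*D$. Then $Y$ vanishes on $\lambda$, $YV=U$, and
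$$I-Y^*Y=D-DV(V^*DV)^{-1}V^*D.$$
This matrix is positive semidefinite, and its kernel is the range of $V$.

For every feasible $X$ we obtain
$$\ell_1^*(X)\ge\operatorname{Re}\operatorname{tr}Y^*X=\operatorname{tr}Y^*X_{sol}=\ell_1^*(X_{sol}).$$
Equality forces $\|Yv\|=1$ for each right singular vector $v$ of $X$ with nonzero singular value. These vectors then lie in the range of $V$, so $X-X_{sol}=KV^*$ for some $K$. The columns after $\lambda_1$ are fully observed, and the corresponding rows of $V$ have Gram matrix $I-B_{\lambda_1}\succ0$. Hence $K=0$.

Finally, the rows after $q$ and the columns after $\lambda_1$ are fully observed. Their intersection has rank $k$, since $I-A_q\succ0$ and $I-B_{\lambda_1}\succ0$. A matrix of rank at most $k$ is determined by $k$ rows and $k$ columns that meet in an invertible submatrix. So $X_{sol}$ is also the unique $\ell_0^*$ minimizer. ∎

## Appendix B. Proof of Lemma 5

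With Gaussian factors, the law of $X_{sol}$ is invariant under left and right rotations, so $\Lambda$ has the same law as in the Haar model. It suffices to compare general factors with Gaussian ones.

**Step 1: polynomial approximation.** Let $K_1$ and $K_2$ be the Gram matrices of the first $a$ and the last $N-a$ rows of $\Xi_1/\sqrt n$. Define $K_3$ and $K_4$ likewise from $\Xi_2$ and $b$. Put
$$S_1=K_1+K_2,\qquad S_2=K_3+K_4,\qquad O=S_1^{1/2}S_2^{1/2}(S_2^{1/2}S_1S_2^{1/2})^{-1/2}.$$
Up to a common right rotation, which does not change $\Lambda$, we have $U=\Xi_1(nS_1)^{-1/2}O$ and $V=\Xi_2(nS_2)^{-1/2}$. Thus
$$A_a=O^*S_1^{-1/2}K_1S_1^{-1/2}O,\qquad B_b=S_2^{-1/2}K_3S_2^{-1/2}.$$

By the Bai–Yin theorem [22], an $s\times k$ matrix of such entries, with $s-k\asymp n$, has extreme singular values $\sqrt s\pm\sqrt k+o(\sqrt n)$. So with probability tending to one, all $K_j\preceq CI$ and $K_2,K_4\succeq cI$. On this set, every inverse and square root in the definition of $\Lambda$ can be approximated uniformly by polynomials. Hence for each $\varepsilon>0$ there is a noncommutative polynomial $P$, independent of $n$, with
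$$\big|\Lambda-\|P(K_1,\ldots,K_4)\|\big|\le\varepsilon.$$

**Step 2: truncation.** Write each entry as a bounded variable of mean zero and variance one, plus a centred remainder of arbitrarily small variance and finite fourth moment. By [22], the remainder matrices divided by $\sqrt n$ have arbitrarily small limiting norm. It is therefore enough to compare $\|P(K_1,\ldots,K_4)\|$ for bounded and for Gaussian entries.

**Step 3: comparison.** On $\mathbb R^k\oplus\mathbb R^N\oplus\mathbb R^T$, let $x_0$ be the projection onto $\mathbb R^k$. Let $x_1,\ldots,x_4$ be the self-adjoint dilations of the four normalized row blocks, so that $x_0x_j^2x_0=K_j\oplus0$. Let $x_j^G$ be their Gaussian counterparts.

For fixed Hermitian matrices $C',C_0,\ldots,C_4$, consider the pencil $C'\otimes I+\sum_jC_j\otimes x_j$. It is a deterministic matrix plus a sum of independent centred matrices of norm at most $R=O(n^{-1/2})$. Its variance parameters in the sense of [23] are $\sigma=O(1)$ and $\sigma_*=O(n^{-1/2})$.

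The spectrum universality theorem [23, §2.2.1] bounds the Hausdorff distance between its spectrum and that of the Gaussian pencil by
$$C\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big),$$
except with probability $O(ne^{-t})$. Take $t=3\log n$. Almost surely the distance tends to zero, simultaneously for all pencils whose coefficients have entries in $\mathbb Q+i\mathbb Q$, and all $\|x_j\|$ and $\|x_j^G\|$ stay bounded.

Fix such an outcome and a free ultrafilter, and pass to the norm ultraproduct of the matrix algebras. There the corresponding pencils in $(x_j)$ and $(x_j^G)$ have equal spectra. By the linearization theorem [24, Theorem 2.2], two self-adjoint tuples with this property generate isomorphic unital $C^*$-algebras, through $x_j\mapsto x_j^G$. So every polynomial has the same limiting norm in both tuples.

The ultrafilter was arbitrary, so the difference of the two norms tends to zero. Steps 1 and 2 complete the proof. ∎
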